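\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\X}{{\cal X}}
\newcommand{\R}{{\cal R}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Work Capacity Theorem\\ for Individual Sequences by One--Stage Engines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\sloppy
\maketitle

\begin{abstract}
Merhav recently determined the mean work that cascades of finite--state ratchets, with fixed energy levels and detailed--balance dynamics, can draw from a deterministic tape $x$ over a finite alphabet $\X$. Optimized over segment lengths and memory sizes, it is $kT[\ln|\X|-\bar H(x)]$ per symbol, where $\bar H(x)$ is the aligned block entropy rate of $x$, and it is approached by engines that do not depend on $x$. We give a shorter proof of this theorem. The original construction is a quasi--static cascade with a growing number of stages. We show that, in the limit of long segments, one memoryless stage is enough: its energy is slightly less than $kT$ times the empirical code length of the segment, and it is analyzed by one application of Jensen's inequality. The converse is obtained by summing the entries of a matrix in two ways. The same estimates also give short proofs of Merhav's finite--length achievability bound and of his erasure theorem.
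\end{abstract}

\section{Introduction}

An information ratchet, in the sense of Mandal and Jarzynski \cite{MJ12}, turns heat into work while randomizing a tape. When the tape holds an individual sequence $x$, there is no input distribution, and the fuel value of the tape has to be measured by a complexity of the sequence itself \cite{Merhav15}. For cascades of finite--state ratchets that read the tape in segments of $m$ cells, Merhav \cite{Merhav26} found this value exactly. His main theorem \cite[Theorems~3 and~4]{Merhav26} says that the work capacity, per symbol and in units of $kT$, is
\begin{equation}\label{eq:main}
C(x)=\ln|\X|-\bar H(x),
\end{equation}
and that one sequence of engines, chosen in advance, approaches it on every $x$.

In \cite{Merhav26}, the upper bound is derived from an entropy balance for an extended Markov state, which is telescoped over cycles, averaged over a random block, and telescoped again over stages. The lower bound uses $m^3$ stages whose energy landscapes flatten gradually. Their analysis involves an estimate for the first stage, an exponential--family bound for the others, and a perturbation lemma for finite interaction times. Here we prove the same theorem, in the same model, without these steps. The contents are as follows.
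\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The finite--length converse of \cite{Merhav26}, with the same constants (Theorem~\ref{thm:conv}). We deduce it from a fluctuation identity on one block, and never compute the entropy of a thermal variable.
\item Achievability without a cascade (Theorem~\ref{thm:ach}). A memoryless one--stage engine that does not depend on $x$ matches the empirical $p$--block entropy, for all sufficiently small divisors $p$ of $m$, with a loss per symbol that vanishes as $m\to\infty$. Its rates and its finite interaction time are explicit.
\item The formula \eqref{eq:main} and its universal attainment (Theorem~\ref{thm:cap}), with the additional conclusion that the engines can have one stage each.
\item Two supplements, on which (i)--(iii) do not depend: a slightly sharper form of the finite--length bound of \cite{Merhav26} for cascades (Proposition~\ref{prop:cascade}), and the erasure theorem of \cite{Merhav26}, again with one--stage engines (Proposition~\ref{prop:erase}).
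\end{enumerate}
The main new point is (ii). A cascade can make the dissipation per \emph{segment} small, but \eqref{eq:main} only asks for a small loss per \emph{symbol}, and a single relaxation achieves that. Apart from the definitions, the proof uses only the inequalities of Jensen and Gibbs and the fact that detailed balance implies stationarity.

Sections~\ref{sec:prelim} and~\ref{sec:model} contain the notation and the model. The two bounds are proved in Sections~\ref{sec:conv} and~\ref{sec:ach} and put together in Section~\ref{sec:cap}. Section~\ref{sec:more} contains the supplements, and Section~\ref{sec:disc} some closing remarks.

\subsection{Related work}

\paragraph{The original proof.} The model and the theorem are due to Merhav \cite{Merhav26}, whose proof is the only earlier one known to us. We keep his idea of using code lengths as energies, and his final passage to the limit. Energies proportional to the empirical entropy occur in \cite[Theorem~5]{Merhav26}, and our engine is essentially the first stage of that cascade, run alone. The fluctuation identity of Section~\ref{sec:identity}, which is of the type introduced in \cite{Jarzynski97,Seifert05}, also occurs in \cite[Section~7 and Appendix~D]{Merhav26}. There it serves the study of redundancy. We reprove it, and observe that it makes the entropy balance unnecessary.

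\paragraph{Finite--state coding and gambling.} Granting a machine its most favorable state at the start of each block, and then applying a Kraft inequality, is the method of Ziv and Lempel \cite{ZL78}; see \cite{BHV05} for the relation between block entropies and finite--state gamblers. Lemma~\ref{lem:G} below collects standard facts about maximum likelihood and types \cite{CT06,Shtarkov87}.

\paragraph{Criticality of universal codes.} Cubero, Marsili and Roudi \cite{CMR18} tilted the normalized maximum--likelihood distribution by the empirical entropy, and found a phase transition at zero tilt. Our ratchet operates just on the high--entropy side of this transition. A link between criticality and optimal work extraction, for engines with measurement and feedback, was pointed out in \cite{TMMR20}.

\paragraph{Protocols with finitely many steps.} The approximation of a quasi--static process by successive equilibrations is classical \cite{NSAA85}, and partial equilibrations are treated in \cite{BPKWR19}. Ansbacher et al.\ \cite{AHYKW26} optimize a given number of steps, including a single one, for a known input distribution. Rolandi, Abiuso and Perarnau--Llobet \cite{RAP23} obtain dissipation that is sublinear in the size of the system by collective driving. In our setting the input is unknown and the energies do not vary in time.

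\section{Notation and Preliminaries}\label{sec:prelim}

Let $\X$ be a finite alphabet of size $\alpha\ge2$, let $x=(x_1,x_2,\ldots)$ be a fixed sequence over $\X$, and write $x^N$ for its first $N$ symbols. Entropies are in nats. From now on, \emph{energy and work are measured in units of $kT$}, where $T$ is the bath temperature and $k$ is Boltzmann's constant. We write $\langle\cdot\rangle$ for an average over the thermal noise, and $\E_\Pi g$ for the mean of a function $g$ under a distribution $\Pi$.

\paragraph{Block entropies.} Cut a string $u$ of length $np$ into consecutive blocks $u_1,\ldots,u_n\in\X^p$. The empirical distribution of these blocks is the \emph{type} of $u$, and its entropy is $\hat H_p(u)$. Put
\begin{equation}
\bar H_p(x)=\limsup_{N\to\infty,\ p|N}\frac{\hat H_p(x^N)}p,\qquad \bar H(x)=\inf_{p\ge1}\bar H_p(x).
\end{equation}

\paragraph{The entropy deficit.} Both of our bounds are naturally expressed through
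\begin{equation}
G_p(u)=n\bigl[p\ln\alpha-\hat H_p(u)\bigr],\qquad\text{so that}\qquad \frac{G_p(x^N)}N=\ln\alpha-\frac{\hat H_p(x^N)}p.
\end{equation}
Gibbs' inequality states that $\sum_aP(a)\ln Q(a)\le\sum_aP(a)\ln P(a)$ for distributions $P,Q$. Hence
\begin{equation}\label{eq:gibbs}
G_p(u)=\max_Q\sum_{i=1}^n\ln\bigl[\alpha^pQ(u_i)\bigr],
\end{equation}
where $Q$ ranges over the distributions on $\X^p$, and the maximum is attained at the type of $u$.

\begin{Lemma}\label{lem:G}
For strings $u,v$ whose lengths are multiples of $p$, and for $m=qp$,
\begin{equation*}
\text{\rm(a) } G_p(u)\ge0,\qquad \text{\rm(b) } G_p(uv)\le G_p(u)+G_p(v),\qquad \text{\rm(c) } \alpha^{-m}\sum_{b\in\X^m}e^{G_p(b)}\le(q+1)^{\alpha^p-1}.
\end{equation*}
\end{Lemma}

\begin{proof}
For (a), take $Q$ uniform in \eqref{eq:gibbs}. For (b), the maximum of a sum is at most the sum of the maxima. For (c), \eqref{eq:gibbs} gives $\alpha^{-m}e^{G_p(b)}\le\sum_Q\prod_{i=1}^qQ(b_i)$, where $Q$ ranges over all possible types. Summing over $b$ gives the number of types, and a type is determined by $\alpha^p-1$ counts, each between $0$ and $q$.
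\end{proof}

\section{System Model}\label{sec:model}

The model is that of \cite[Section~3]{Merhav26}.

\paragraph{Ratchets.} A ratchet has a finite set of internal states, and handles one segment of $m$ tape cells per cycle. Every pair $z=(\text{segment content},\text{internal state})$ has a fixed energy $E(z)$. During a cycle, this pair evolves for a time $\tau$ as a Markov jump process, whose rates satisfy detailed balance with respect to $\Pi(z)\propto e^{-E(z)}$. A cycle that leads from $z$ to $z'$ delivers the work $E(z')-E(z)$. The new content stays on the tape, and the new internal state is carried to the next segment. A ratchet with one internal state is \emph{memoryless}.

Let $P(z,z')$ be the transition matrix of a cycle. Detailed balance makes $\Pi$ stationary for $P$, which can be written as
\begin{equation}\label{eq:stat}
\sum_zP(z,z')\,e^{E(z')-E(z)}=1\qquad\text{for every }z'.
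\end{equation}

\paragraph{Engines.} An engine consists of finitely many ratchets, called stages, that share one grid of segments. The first stage reads $x$, and each later stage reads the output of its predecessor. Different cycles use independent noise, and cycles that involve different segments and different stages commute. We may therefore let each segment pass through all the stages before the next one enters. The initial internal states are arbitrary. For a multiple $N$ of $m$, the total work on $x^N$ is denoted by $W_N$.

\begin{Definition}[Work capacity \cite{Merhav26}]
Let ${\cal E}(m,s)$ consist of the engines with segment length $m$ in which the product of the numbers of internal states of the stages is at most $s$. There is no other restriction on the number of stages, the energies, the detailed--balance rates or the interaction times. Then
\begin{equation}
C_{m,s}(x)=\liminf_{N\to\infty,\ m|N}\ \sup_{{\cal E}(m,s)}\frac{\langle W_N\rangle}N,\qquad C(x)=\sup_{m,s}C_{m,s}(x).
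\end{equation}
In particular, the engine in the inner supremum may depend on $x^N$.
\end{Definition}

\section{The Converse Bound}\label{sec:conv}

\subsection{One block}\label{sec:identity}

Fix an engine in ${\cal E}(m,s)$ and a multiple $\ell$ of $m$, and let $W$ be the work of the engine on one block of $\ell$ cells. A \emph{configuration} is a pair $(b,\sigma)$, where $b\in\X^\ell$ is the current content of the block and $\sigma$ lists the internal states of all stages. There are at most $s\alpha^\ell$ configurations.

For each cycle performed on the block, take its transition matrix on configurations, and multiply each entry by the exponential of the work of that transition. A cycle changes only one segment and one internal state, so, by \eqref{eq:stat}, every column of this matrix sums to $1$. The same is then true of the product $A$ of these matrices, taken in the order of the cycles. On the other hand, expanding the product over paths shows that row $(b,\sigma)$ of $A$ sums to $\langle e^W\rangle_{b,\sigma}$, where the subscript indicates the initial configuration. Adding all the entries of $A$ by rows and by columns, we get
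\begin{equation}\label{eq:ift}
\sum_{b,\sigma}\langle e^W\rangle_{b,\sigma}=\text{number of configurations}\le s\alpha^\ell.
\end{equation}

\subsection{The whole tape}\label{sec:tape}

Let $w(b)=\max_\sigma\langle W\rangle_{b,\sigma}$. By Jensen's inequality and \eqref{eq:ift}, $\sum_be^{w(b)}\le s\alpha^\ell$. Thus the distribution $Q(b)\propto e^{w(b)}$ satisfies $w(b)\le\ln[\alpha^\ell Q(b)]+\ln s$.

Now let $x^N$ consist of the $\ell$--blocks $u_1,\ldots,u_n$. Whatever the internal states are when $u_i$ arrives, the conditional mean of the work on it is at most $w(u_i)$. Therefore, by \eqref{eq:gibbs},
\begin{equation}
\langle W_N\rangle\le\sum_{i=1}^n\ln\bigl[\alpha^\ell Q(u_i)\bigr]+n\ln s\le G_\ell(x^N)+n\ln s.
\end{equation}
This is the block--entropy bound of \cite[Theorem~1]{Merhav26}:

\begin{Theorem}[Converse]\label{thm:conv}
If $m|\ell$ and $\ell|N$, then every engine in ${\cal E}(m,s)$ satisfies, on every $x^N$,
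\begin{equation}\label{eq:conv}
\frac{\langle W_N\rangle}N\le\ln\alpha-\frac{\hat H_\ell(x^N)}\ell+\frac{\ln s}\ell.
\end{equation}
\end{Theorem}

\section{Universal Achievability with One Stage}\label{sec:ach}

\subsection{The idea: a load just below stalling}

By Lemma~\ref{lem:G}(c), the fraction of segments with deficit at least $t$ is at most $e^{-t}$, up to a factor polynomial in $m$. Give a segment with deficit $t$ the energy $-\lambda t$, where $\lambda$ is slightly less than $1$. Its Boltzmann weight $e^{\lambda t}$ does not make up for its rarity, so the equilibrium deficit is small. An incoming segment therefore loses nearly all of its deficit in one relaxation, and it delivers $\lambda$ units of work for every nat that it loses.

\subsection{Analysis}\label{sec:analysis}

Let $g:\X^m\to[0,\infty)$, $0\le\lambda<1$ and $\tau>0$, and put
\begin{equation}
S(g)=\alpha^{-m}\sum_{b\in\X^m}e^{g(b)}.
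\end{equation}
Let $\R[g,\lambda,\tau]$ be the memoryless ratchet with energies $E(b)=-\lambda g(b)$ and interaction time $\tau$, in which the rate of a jump from $b$ to $b'\ne b$ is $\Pi(b')$. Detailed balance holds because $\Pi(b)\Pi(b')$ is symmetric. Under these rates, the content is redrawn from $\Pi$ at each ring of a Poisson clock of rate $1$. So the segment is left untouched with probability $e^{-\tau}$, and otherwise it leaves with distribution $\Pi$. The mean work on a segment $b$ is thus exactly
\begin{equation}\label{eq:exact}
\langle W\rangle_b=\lambda(1-e^{-\tau})\bigl[g(b)-\E_\Pi g\bigr].
\end{equation}
Since $g\ge0$, the partition function is at least $\alpha^m$, and so $\Pi(b)\le\alpha^{-m}e^{\lambda g(b)}$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
(1-\lambda)\E_\Pi g\le\ln\E_\Pi e^{(1-\lambda)g}\le\ln S(g).
\end{equation}
Together, \eqref{eq:exact} and \eqref{eq:jensen} give the following.

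\begin{Lemma}[Work of one stage]\label{lem:one}
For $g\ge0$, $0\le\lambda<1$, $\tau>0$ and every $b\in\X^m$, the ratchet $\R[g,\lambda,\tau]$ satisfies
\begin{equation}
\langle W\rangle_b\ge\lambda(1-e^{-\tau})\Bigl[g(b)-\frac{\ln S(g)}{1-\lambda}\Bigr].
\end{equation}
\end{Lemma}

\subsection{A universal ratchet}

Let ${\cal D}_m$ be the set of divisors $p$ of $m$ with $\alpha^p\le\alpha\sqrt m$; it contains $p=1$. Define
\begin{equation}
g_m(b)=\max_{p\in{\cal D}_m}G_p(b),\qquad \R_m=\R\bigl[g_m,\,1-m^{-1/4},\,m\bigr].
\end{equation}
By Lemma~\ref{lem:G}(a) and (c), $g_m\ge0$ and
\begin{equation}
S(g_m)\le\sum_{p\in{\cal D}_m}S(G_p)\le m(m+1)^{\alpha\sqrt m-1}\le(m+1)^{\alpha\sqrt m}.
\end{equation}
By Lemma~\ref{lem:G}(b), the values of $g_m$ on the $N/m$ segments of $x^N$ add up to at least $G_p(x^N)$, for each $p\in{\cal D}_m$. Summing Lemma~\ref{lem:one} over these segments yields:

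\begin{Theorem}[One--stage achievability]\label{thm:ach}
The one--stage engine $\R_m\in{\cal E}(m,1)$ does not depend on $x$. For every $x$, every multiple $N$ of $m$ and every $p\in{\cal D}_m$,
\begin{equation}\label{eq:ach}
\frac{\langle W_N(\R_m)\rangle}N\ge(1-m^{-1/4})(1-e^{-m})\Bigl[\ln\alpha-\frac{\hat H_p(x^N)}p-\frac{\alpha\ln(m+1)}{m^{1/4}}\Bigr].
\end{equation}
\end{Theorem}

\section{The Work Capacity}\label{sec:cap}

The next statement contains Theorems~3 and~4 of \cite{Merhav26}.

\begin{Theorem}[Work capacity and universal engines]\label{thm:cap}
For every infinite sequence $x$ over $\X$,
\begin{equation}
C(x)=\ln\alpha-\bar H(x)=\lim_{j\to\infty}\ \liminf_{N\to\infty,\ j!|N}\frac{\langle W_N(\R_{j!})\rangle}N.
\end{equation}
\end{Theorem}

\begin{proof}
\emph{Upper bound.} Fix $m$, $s$ and a multiple $\ell$ of $m$. Restricting $N$ to the multiples of $\ell$ cannot decrease a lower limit, so Theorem~\ref{thm:conv} gives
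\begin{equation}
C_{m,s}(x)\le\ln\alpha-\bar H_\ell(x)+\frac{\ln s}\ell\le\ln\alpha-\bar H(x)+\frac{\ln s}\ell.
\end{equation}
As $\ell$ can be arbitrarily large, $C(x)\le\ln\alpha-\bar H(x)$.

\emph{Lower bound.} Let $a_j$ be the lower limit over $N$ in the statement, so that $a_j\le C_{j!,1}(x)\le C(x)$. Fix $p$. For all large $j$, we have $p\in{\cal D}_{j!}$, and the upper limit of $\hat H_p(x^N)/p$ along the multiples of $j!$ is at most $\bar H_p(x)$. Theorem~\ref{thm:ach} therefore gives $\liminf_ja_j\ge\ln\alpha-\bar H_p(x)$. Taking the supremum over $p$,
\begin{equation*}
\ln\alpha-\bar H(x)\le\liminf_ja_j\le\limsup_ja_j\le C(x)\le\ln\alpha-\bar H(x).\qedhere
\end{equation*}
\end{proof}

\section{Finite Segment Lengths and Erasure}\label{sec:more}

The proof of the main theorem is complete. In this section, we apply the same tools to two other results of \cite{Merhav26}. Throughout, $m=qp$, and
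\begin{equation}\label{eq:S}
S=S(G_p)=\sum_{b\in\X^m}e^{-q\hat H_p(b)},\qquad 1\le S\le(q+1)^{\alpha^p-1},
\end{equation}
is the Shtarkov sum \cite{Shtarkov87}.

\subsection{Several stages}

Additional stages give a better bound at a given $m$, because \eqref{eq:jensen} then telescopes. Let $g=G_p$, so that $0\le g\le m\ln\alpha$, and let $\lambda_r=1-r/(L+1)$ for $0\le r\le L$. Consider the cascade of the ratchets $\R[g,\lambda_r,\tau]$, $r=1,\ldots,L$, with canonical distributions $\Pi_r$. If a segment enters with content $B_0=b$ and leaves stage $r$ with content $B_r$, the work on it is
\begin{equation}\label{eq:abel}
W=\sum_{r=1}^L\lambda_r\bigl[g(B_{r-1})-g(B_r)\bigr]=g(b)-\frac1{L+1}\sum_{r=0}^Lg(B_r).
\end{equation}
For $r\ge1$, the redrawing rule gives $\langle g(B_r)\rangle\le\E_{\Pi_r}g+e^{-\tau}m\ln\alpha$, and Jensen's inequality gives
\begin{equation}
\frac{\E_{\Pi_r}g}{L+1}\le\ln\E_{\Pi_r}e^{g/(L+1)}=\ln\frac{S(\lambda_{r-1}g)}{S(\lambda_rg)}.
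\end{equation}
The right--hand sides add up to $\ln S-\ln S(\lambda_Lg)\le\ln S$. The term $r=0$ in \eqref{eq:abel} costs at most $(m\ln\alpha)/(L+1)$. Summing over the segments and using Lemma~\ref{lem:G}(b), we arrive at:

\begin{Proposition}[Finite--length bound]\label{prop:cascade}
For positive integers $p,q,L$, $m=qp$ and $\tau>0$, this cascade of $L$ memoryless stages satisfies, for every $x$ and every multiple $N$ of $m$,
\begin{equation}
\frac{\langle W_N\rangle}N\ge\ln\alpha-\frac{\hat H_p(x^N)}p-\frac{\ln S}m-\Bigl(\frac1{L+1}+e^{-\tau}\Bigr)\ln\alpha.
\end{equation}
\end{Proposition}

Given $\gamma>0$, choose $\tau$ with $e^{-\tau}\ln\alpha\le\gamma$. In view of \eqref{eq:S}, Proposition~\ref{prop:cascade} then implies both Theorem~2 and Theorem~5(b) of \cite{Merhav26}. Those bounds contain a further loss $\Lambda_m^2/(2mL)$, with $\Lambda_m\ge m\ln\alpha$, which is absent here.

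\subsection{Erasure}

Fix a symbol $0\in\X$. As in \cite{Merhav26}, an engine \emph{$\epsilon$--erases} $x^N$ if each symbol of its output $Y^N$ is nonzero with probability at most $\epsilon$, and the erasure cost is
\begin{equation}
\Gamma(x)=\lim_{\epsilon\to0}\ \inf_{m,s}\ \limsup_{N\to\infty,\ m|N}\ \inf\frac{-\langle W_N\rangle}N,
\end{equation}
where the last infimum is over the engines in ${\cal E}(m,s)$ that $\epsilon$--erase $x^N$. The following is \cite[Theorem~7]{Merhav26}, with the number of stages reduced to one.

\begin{Proposition}[Erasure]\label{prop:erase}
For every $x$, $\Gamma(x)=\bar H(x)$. This cost is approached by memoryless one--stage engines that depend only on $p$, $q$ and $\epsilon$.
\end{Proposition}

\begin{proof}
\emph{Lower bound.} Let $0<\epsilon<1$, and let $R$ be the i.i.d.\ law that gives probability $1-\epsilon$ to $0$ and $\epsilon/(\alpha-1)$ to every other symbol. In Section~\ref{sec:identity}, multiply column $(b',\sigma')$ of $A$ by $\alpha^\ell R(b')$. The sum of all entries does not change, so \eqref{eq:ift} holds with $W+\ln[\alpha^\ell R(\text{output block})]$ in place of $W$. This quantity is additive over blocks, so the argument of Section~\ref{sec:tape} gives \eqref{eq:conv} with $W_N+\ln[\alpha^NR(Y^N)]$ in place of $W_N$. For an $\epsilon$--erasing engine, $-\langle\ln R(Y^N)\rangle\le N\eta$, where $\eta=\ln\frac1{1-\epsilon}+\epsilon\ln\frac{\alpha-1}\epsilon$. Hence, whenever $m|\ell$ and $\ell|N$,
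\begin{equation}
\frac{-\langle W_N\rangle}N\ge\frac{\hat H_\ell(x^N)}\ell-\frac{\ln s}\ell-\eta.
\end{equation}
Take the upper limit over $N$, use $\bar H_\ell(x)\ge\bar H(x)$, and let $\ell\to\infty$ and then $\epsilon\to0$.

\emph{Upper bound.} Take the memoryless ratchet with $E(0^m)=0$ and $E(b)=q\hat H_p(b)+\ln(2S/\epsilon)$ for $b\ne0^m$, with the redrawing rates of Section~\ref{sec:analysis} and $e^{-\tau}=\epsilon/2$. By \eqref{eq:S}, $\Pi$ gives mass at most $\epsilon/2$ to the nonzero segments, so the ratchet $\epsilon$--erases every input. Since $E\ge0$, a cycle consumes at most the energy of the incoming segment. By Lemma~\ref{lem:G}(b),
\begin{equation}
\frac{-W_N}N\le\frac{\hat H_p(x^N)}p+\frac{\ln(2S/\epsilon)}{qp}.
\end{equation}
The last term vanishes as $q\to\infty$, by \eqref{eq:S}. Thus $\Gamma(x)\le\bar H_p(x)$ for every $p$.
\end{proof}

\section{Discussion}\label{sec:disc}

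\paragraph{Other codes.} Let ${\cal L}$ be any length function on $\X^m$ with $\sum_be^{-{\cal L}(b)}\le1$. Then $g=\max\{m\ln\alpha-{\cal L},0\}$ satisfies $0\le g\le m\ln\alpha$ and $S(g)\le2$. By Lemma~\ref{lem:one} with $\lambda=1-m^{-1/2}$ and $\tau=m$, one stage extracts at least $m\ln\alpha-{\cal L}(b)-O(\sqrt m)$ on average from each segment $b$, with a constant that depends only on $\alpha$. This applies, for instance, to the LZ78 lengths used in \cite{Merhav26}. The identification of $\bar H(x)$ with the block LZ complexity \cite[Proposition~2]{Merhav26} is a separate statement about sequences, which we neither use nor reprove.

\paragraph{What the cascade is needed for.} Our one--stage bounds converge more slowly in $m$ than the redundancy $(\ln S)/m$ in Proposition~\ref{prop:cascade}, which is optimal for memoryless engines \cite[Theorem~5]{Merhav26}. We do not claim that one stage attains that redundancy. We use the cascade for this finer question only.

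\paragraph{Other rates.} The redrawing rates, which the model permits, were chosen because they make \eqref{eq:exact} exact at every $\tau$. With any other irreducible detailed--balance rates, such as single--cell moves, the outgoing distribution tends to $\Pi$ as $\tau\to\infty$. The mean work then tends to $\lambda[g(b)-\E_\Pi g]$ for each of the finitely many segments $b$. So Theorem~\ref{thm:cap} holds for those rates as well, provided that $\tau$ is taken large enough for each $m$.

\end{document}
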